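\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{An Approximation Scheme for Stackelberg Strategies\\ in Finitely Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal commitment in a two-player game repeated $T$ times without discounting, against a Follower who best responds exactly and breaks ties in the Leader's favor. Each player has $n$ actions, and payoffs are multiples of $1/A$ in $[-1,1]$. Collina, Arunachaleswaran and Kearns approximate the Leader's optimal average payoff within $2^{\poly(n)}\poly(A)/T$ or within $O(\sqrt A/T^{1/4})$, and ask whether one algorithm can have the advantages of both. We obtain error $4/T$ deterministically in time $\poly(n,\log A,\log T)$. The constant $4$ is the best that their linear program can certify. Our main result goes past this limit: for every fixed $\eps>0$, error $\eps/T$ is achievable in time polynomial in $n$, $\log A$ and $T$. The exponent of $T$ is optimal unless $\mathrm P=\mathrm{NP}$: for every fixed $\delta>0$, approximating the optimal payoff within $1/T^{1+\delta}$ is NP-hard, even with $T$ in unary.
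\end{abstract}

\tableofcontents

\section{Introduction}

In a repeated Stackelberg game, a Leader announces an algorithm for playing $T$ rounds of a bimatrix game, and a Follower then chooses a best response to it. The algorithm may react to past play, so the Leader can use rewards and threats. The computational problem is to find the algorithm that earns the Leader the most.

Collina, Arunachaleswaran and Kearns~\cite{CAK} gave the first efficient approximations that apply to all such games. Suppose there are $n$ actions and the payoffs are multiples of $1/A$ in $[-1,1]$. Their main theorem gives a deterministic algorithm with average error $2^{\poly(n)}\poly(A)/T$ and a randomized one with error $O(\sqrt A/T^{1/4})$. They ask whether the rate $1/T$ can be had without the dependence on $n$.

Both algorithms are analyzed against a linear program (LP), and they show that its value can exceed the true optimum by $1/T$. That example limits the method. It does not say how well the optimum itself can be approximated. We address both questions in their model, where the Follower best responds exactly and breaks ties in the Leader's favor.

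\begin{itemize}
\item We compute a $4/T$-approximate Stackelberg strategy deterministically in time $\poly(n,\log A,\log T)$. This answers the question of~\cite{CAK} and also removes $A$ from the error. The proof is a short refinement of their construction.
\item Our main result is a deterministic approximation scheme. For every fixed $\eps>0$, it computes an $\eps/T$-approximate strategy in time polynomial in $n$, $\log A$ and $T$ (Theorem~\ref{thm:main}). The Leader thus loses at most $\eps$ \emph{in total}, however long the game is. The degree of the polynomial is a large power of $1/\eps$, which we have not optimized. For fixed $n$, the time is also polynomial in $1/\eps$.
\item For every fixed $\delta>0$, approximating the Stackelberg value within $1/T^{1+\delta}$ is NP-hard (Theorem~\ref{thm:hard}). Moreover, unless $\mathrm P=\mathrm{NP}$, the scheme cannot be made polynomial in both $n$ and $1/\eps$.
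\end{itemize}

We also show that the LP can overestimate the optimum by $4/T-4/A$ (Appendix~\ref{app:gap}). So no comparison with the LP can improve the constant $4$.

\paragraph{Our Techniques}
The LP has an optimal solution on two action pairs. Rounding its one free weight costs the Leader at most one round, and a final reward for the Follower costs one more. This gives the first result.

To recover these rounds, the Leader must use random actions as public lotteries that determine later play. A reward can then be paid with only the probability that is needed. An optimal commitment is a tree with up to $n^T$ leaves, and choosing even one lottery optimally is NP-hard. Rounding each lottery separately is not enough, since the errors add up over $T$ rounds.

We prove that, up to a total loss of $\eps$, the Leader only needs to distinguish $\poly(1/\eps)$ intervals of rows at each node. A dynamic program can search all commitments of this kind. The proof has two parts. Where the Follower is asked for a bounded total sacrifice, we first raise the Follower's payoff on rare branches. We then round the lotteries without bias, and a variance bound shows that the extra payoff absorbs the errors. Elsewhere we rearrange the rounds, so that most of them no longer branch and two stretches of random play supply the lotteries that are still needed.

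\section{Related Work}

Conitzer and Sandholm~\cite{CS} solve the single-shot problem with one LP for each Follower action. Each step of our dynamic program extends these LPs with continuation payoffs. For infinite horizons, Littman and Stone~\cite{LS} compute Nash equilibria, using alternation between two action pairs backed by threats, and Zuo and Tang~\cite{ZT} compute optimal commitments.

The closest work is~\cite{CAK}, and we know of no later improvement of its rates. We take from it the model, the LP bound, the ordering of pairs by Follower payoff, and the final reward. Its inapproximability theorem for the Stackelberg value concerns three players, whereas ours concerns two. Table~\ref{tab} compares the two-player results.

Describing repeated play by continuation payoffs is classical~\cite{APS}. Letchford and Conitzer~\cite{LC} and Bo\v{s}ansk\'y et al.~\cite{BBH} study commitment on explicitly given game trees. The latter prove NP-hardness for concurrent moves and give fully polynomial approximation schemes for turn-based trees with chance; see~\cite{ABH} for acyclic graphs. Our table, which stores a Follower payoff for each rounded Leader payoff, follows their knapsack-style approach. These schemes do not apply here, since moves are simultaneous and the tree is exponential in $T$.

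Zhang, Cheng and Conitzer~\cite{ZCCa,ZCCb} give efficient algorithms for settings in which payoff frontiers are concave, for instance because the Leader can send signals. Without signals our frontiers need not be concave, and this is the main difficulty. The dynamic program of Dibangoye et al.~\cite{DLSS} covers general stochastic games but solves mixed-integer programs.

Two further ideas are borrowed. Lemma~\ref{lem:crude} is a version of the Shapley--Folkman argument~\cite{Starr}. Our reduction embeds the maximization of the $1$-norm over a polytope, which Mangasarian and Shiau~\cite{MS} proved NP-hard.

\begin{table}[h]
\centering
\caption{Two-player finitely repeated Stackelberg games}\label{tab}
\begin{tabular}{lll}
\toprule
Average error & Complexity & Source\\
\midrule
$2^{\poly(n)}\poly(A)/T$ & $\poly(n,\log A,\log T)$ & \cite{CAK}\\
$O(\sqrt A/T^{1/4})$ & $\poly(n,\log A,T)$, randomized & \cite{CAK}\\
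$4/T$ & $\poly(n,\log A,\log T)$ & \textbf{Theorem~\ref{thm:main}}\\
$\eps/T$, fixed $\eps>0$ & $\poly(n,\log A,T)$ & \textbf{Theorem~\ref{thm:main}}\\
$1/T^{1+\delta}$, fixed $\delta>0$ & value is NP-hard to approximate & \textbf{Theorem~\ref{thm:hard}}\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Preliminaries}\label{sec:prelim}

\begin{definition}[Repeated Stackelberg Game~\cite{CAK}]
The Leader chooses rows and the Follower chooses columns. Their payoffs are given by $n\times n$ matrices $M_1$ and $M_2$ whose entries are multiples of $1/A$ in $[-1,1]$. They move simultaneously in each of $T$ rounds and observe past actions. A \emph{Game Playing Algorithm} (GPA) is a possibly randomized algorithm with memory that chooses a player's actions. The Leader commits to a GPA, and the Follower plays an exact best response, breaking ties in the Leader's favor. The \emph{Stackelberg value} is the largest expected average payoff that the Leader can obtain. A GPA is \emph{$\rho$-approximate} if it obtains at least this value minus $\rho$.
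\end{definition}

As in~\cite{CAK}, a GPA may sample from a rational distribution. The \emph{threat value} is $V=\min_{x}\max_j x^\intercal M_2e_j$, and the \emph{threat strategy} $x^*$ is a minimizer. Both are computable by linear programming. Let $m$ be the largest entry of $M_2$. Let $a^*$ be the Leader's favorite among the action pairs with Follower payoff $m$.

If $m=V$, a best-responding Follower earns $m$ in every round, so repeating $a^*$ is exactly optimal. We therefore assume $m>V$ and normalize the payoffs to
\[
\ell=\frac{M_1+1}{2}\in[0,1],\qquad u=\frac{M_2-V}{m-V}\le 1 .
\]
The threat value is now $0$, and $u(a^*)=1$. Entries of $u$ below $1$ are at most $1-1/(2A)$, and they may be very negative. A loss of $d$ in total $\ell$-payoff is a loss of $2d/T$ in average $M_1$-payoff. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

\subsection{Commitments as Plans}

A \emph{move} $a=(x,j)$ consists of a distribution $x$ on rows and a column $j$. Its expected payoffs are $\ell(a)$ and $u(a)$, and we set $u^\pm(a)=u(a)^\pm$. Its \emph{temptation} is $b(a)=b(x)=\max_{j'}u(x,j')$, which lies in $[0,1]$.

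\begin{definition}[Plan]
The plan of length $0$ has payoffs $U=W=0$. A plan $\pi$ of length $t\ge1$ consists of a move $a=(x,j)$ and plans $\pi_1,\dots,\pi_n$ of length $t-1$. Its payoffs are
\[
U(\pi)=u(a)+\sum_i x_iU(\pi_i),\qquad W(\pi)=\ell(a)+\sum_i x_iW(\pi_i),
\]
and it must satisfy $U(\pi)\ge b(a)$.
\end{definition}

The GPA of a plan draws a row $i$ from $x$, prescribes column $j$, and continues with $\pi_i$. Once the Follower disobeys, it plays $x^*$ in all later rounds. The next lemma is proved in Appendix~\ref{app:plans}.

\begin{lemma}\label{lem:plans}
Obeying is a best response to the GPA of a plan. The Leader's optimal total $\ell$-payoff is the maximum of $W(\pi)$ over plans of length $T$.
\end{lemma}

We view a plan as a probability tree and ignore nodes of probability zero. A node $h$ has a subplan $\pi_h$, with length $t_h$, first move $a_h$ and payoffs $U_h,W_h$. Other quantities attached to $\pi_h$ also carry the subscript $h$.

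\begin{definition}[Bag]
A \emph{bag} $\nu$ is a finite nonnegative combination of moves. Its \emph{mass} $|\nu|$ is its total weight. For a function $f$ on moves, $f(\nu)=\sum_a\nu(a)f(a)$. The bag of a plan weights each move by the expected number of times it is played.
\end{definition}

For a plan with bag $\nu$, put $P=u^+(\nu)$ and $N=u^-(\nu)$. Then $U=P-N\ge0$ and $W=\ell(\nu)$.

\section{Algorithms for Approximate Stackelberg Equilibrium}\label{sec:alg}

\begin{theorem}\label{thm:main}
For a bimatrix game repeated $T$ times, there are deterministic algorithms that compute:
\begin{enumerate}
\item a $4/T$-approximate Stackelberg GPA, in time $\poly(n,\log A,\log T)$;
\item for any $\eps\in(0,1]$, an $\eps/T$-approximate Stackelberg GPA, in time
$(nT/\eps)^{O(\min\{n,\,\eps^{-63}\})}\poly(\log A)$.
\end{enumerate}
In both cases the GPA prescribes a column in each round, and obeying is an exact best response.
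\end{theorem}

Sections~\ref{sec:lp} and~\ref{sec:two} prove the first part. Sections~\ref{sec:simple} and~\ref{sec:dp} prove the second.

\subsection{The LP Upper Bound and Its Dual}\label{sec:lp}

In our normalization, the LP of~\cite{CAK} is
\[
L=\max\{\ell(\alpha):\ \alpha\text{ a distribution on action pairs},\ u(\alpha)\ge0\}.
\]
By duality there is $\lambda\ge0$ such that every move has nonnegative \emph{cost}
\[
c(a)=L-\ell(a)-\lambda u(a).
\]
Since $c(a^*)\ge0$, we have $\lambda\le1$. For a plan of length $t$ with bag $\nu$, put $C=c(\nu)$. Then
\begin{equation}\label{eq:short}
tL-W=C+\lambda U\ge0 .
\end{equation}

By complementary slackness, an optimal $\alpha$ uses only pairs of cost zero. One of them, which we call $a^0$, has $u(a^0)\ge0$. For every move $a$,
\begin{equation}\label{eq:price}
\ell(a)-\ell(a^0)\le\lambda\,\bigl(u(a^0)-u(a)\bigr).
\end{equation}
So for any $0\le\xi\le u^-(\nu)$, we can raise $u(\nu)$ by $\xi$ and lower $\ell(\nu)$ by at most $\lambda\xi$: transfer weight to $a^0$ from moves with $u<0$. We will also use the bound $c(a)\ge\lambda u^-(a)-1$.

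\subsection{Construction of a GPA from Two Action Pairs}\label{sec:two}

\begin{lemma}\label{lem:two}
Let $\nu$ be a bag of integer mass $t\ge1$ with $u(\nu)\ge0$. Some fixed sequence of $t$ action pairs is a plan with $U\ge u(\nu)$ and $W\ge\ell(\nu)-2$.
\end{lemma}

\begin{proof}
Put $\bar u=u(\nu)/t$ and $\bar\ell=\ell(\nu)/t$, both in $[0,1]$. Maximize $\ell$ over distributions on pairs subject to $u\ge\bar u$. The value is at least $\bar\ell$. A basic optimal solution puts weights $p$ and $1-p$ on pairs $a$ and $a'$ with $u(a)\le u(a')$. Play $a$ for $\lfloor p(t-1)\rfloor$ rounds, then $a'$ through round $t-1$, and finally $a^*$.

The Follower's first $t-1$ payoffs are nondecreasing and sum to at least $(t-1)\bar u\ge0$. So every suffix of them has nonnegative sum. With the last round included, every node has $U_h\ge1\ge b(a_h)$. Finally, $U\ge(t-1)\bar u+1\ge u(\nu)$ and $W\ge(t-1)\bar\ell-1\ge\ell(\nu)-2$.
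\end{proof}

Apply the lemma to $T\alpha$ for an optimal LP solution $\alpha$. The result has $W\ge TL-2$, so it is $4/T$-approximate by~\eqref{eq:short} and Lemma~\ref{lem:plans}. It is described by three pairs, two counters and $x^*$. This proves the first part of Theorem~\ref{thm:main}. It also shows that an optimal plan satisfies
\begin{equation}\label{eq:opt}
C+\lambda U\le2 .
\end{equation}

\subsection{Near-Optimality of Simple Plans}\label{sec:simple}

\begin{definition}[Simple Plan]
A plan is \emph{$k$-simple} if at every node the rows can be split into at most $k$ intervals so that rows in the same interval have the same continuation.
\end{definition}

From now on $1/\eps$ is an integer that is at least $100$, and
\[
K=\eps^{-3},\qquad D=\eps^{-7},\qquad \eta=D^{-9},\qquad k=4/\eta+3 .
\]

\begin{theorem}\label{thm:structure}
For every game and every $T$, some $k$-simple plan of length $T$ has $W$ within $29\eps$ of the optimum.
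\end{theorem}

Call a pair $(U,W)$ \emph{attainable} at length $t$ if some $k$-simple plan of that length has payoffs at least $U$ and $W$. The length will be clear from context. The \emph{deficit} $\df(\pi)$ is the least $d\ge0$ such that $(U(\pi),W(\pi)-d)$ is attainable. It exists by compactness, and $\df(\pi)\le2$ by Lemma~\ref{lem:two}. We use two rules.

\begin{description}
\item[(R1)] Let $a=(x,j)$ be a move. Let the pairs $(U_i,W_i)$ be attainable and constant on each of at most $k$ intervals of rows. Put $U=u(a)+\sum_ix_iU_i$ and $W=\ell(a)+\sum_ix_iW_i$. If $U\ge b(a)$, then $(U,W)$ is attainable with one more round.
\item[(R2)] If $(U,W)$ is a convex combination of pairs attainable at the same length, then $(U,W-2)$ is attainable at that length.
\end{description}
Rule (R1) is immediate. For (R2), average the bags of the witnessing plans and apply Lemma~\ref{lem:two}.

We next measure the randomness in a move $a=(x,j)$. Let $i^*$ be the least index with $x_1+\dots+x_{i^*}\ge1/2$. The rows before $i^*$ have mass at most $1/2$, and so do the rows after it. The heavier of these two intervals is the \emph{hit set}, and its mass is the \emph{spread} $q(a)$. Every row has $x_i\le1-q(a)$. For a plan with bag $\nu$, put $Q=q(\nu)$.

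The rows can be split into at most $k$ intervals, called \emph{groups}, each of which is a single row or has mass at most $\eta q(a)$. Indeed, on each side of $i^*$, isolate every row at which the cumulative mass reaches or crosses a new positive multiple of $\eta q(a)$. Each side then has at most $1/\eta$ isolated rows and $1/\eta+1$ other intervals.

\begin{lemma}\label{lem:crude}
If the interval condition in (R1) is dropped, then $(U,W-2\eta q(a))$ is still attainable. Hence $\df(\pi)\le2\eta Q$ for every plan $\pi$.
\end{lemma}

\begin{proof}
Let each group choose a distribution over the pairs $(U_i,W_i)$ of its rows, so as to maximize the Leader's expected payoff without lowering the Follower's. This LP has one constraint for each group and one more. In a basic optimal solution, at most one group therefore uses more than one pair. That group has mass at most $\eta q(a)$. Apply (R2) to it, and then apply (R1). The second statement follows by induction on the length.
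\end{proof}

Since $Q$ can be of order $T$, we need two stronger tools. A \emph{zone} $Z$ is a set of nonterminal nodes that contains all ancestors of its members. The \emph{exit} of a path is its first node outside $Z$. Let $N^Z_h$ be the expected sum of $u^-$ over the zone nodes of a path started at $h$.

\begin{lemma}[Rounding]\label{lem:zone}
Let $Z$ be a zone of a plan $\pi$, and let $\beta>0$. Suppose that for every $h\in Z$:
\[
\text{(a) } (U_h+\beta,\,W_h-4)\text{ is attainable};\qquad
\text{(b) } W_h\ge t_hL-D;\qquad
\text{(c) } U_h+N^Z_h\le D\beta .
\]
Then $\df(\pi)\le19/D+\E[\df(\pi_{\rm exit})]$.
\end{lemma}

For a plan $\pi$ with bag $\nu$ and Follower payoff $U$, define
\[
f(a)=\min\{1,\lambda u^-(a)\}\cdot\mathbf 1[\lambda b(a)\le\lambda U+\eps],\qquad F=f(\nu).
\]
Informally, $F$ measures the Follower's sacrifices that could be moved to the start of the plan.

\begin{lemma}[Rearrangement]\label{lem:rearr}
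If $\lambda N\le\eps$ or $F\ge K$, then $\df(\pi)\le8\eps(1+C)$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:zone} and~\ref{app:rearr}. We now show that the first applies where the second does not.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\pi$ be optimal, and put $\Lambda_h=t_hL-W_h=C_h+\lambda U_h$. Let $Z$ consist of the nodes that, together with all their ancestors, satisfy
\[
\lambda N_h>\eps,\qquad F_h<K,\qquad \Lambda_h\le\eps^{-5}.
\]
If the root is not in $Z$, then~\eqref{eq:opt} and Lemma~\ref{lem:rearr} give $\df(\pi)\le24\eps$. Otherwise $\lambda>0$, and we check Lemma~\ref{lem:zone} with $\beta=\eps/\lambda$.

For (a), use~\eqref{eq:price} to raise the $u$-value of the bag of $\pi_h$ by $\beta<N_h$, losing at most $\eps$. Then apply Lemma~\ref{lem:two}. Condition (b) holds because $\eps^{-5}\le D$.

For (c), split $[0,1]$ into $1/\eps$ intervals of length $\eps$, and fix one of them, $I$. On a path from $h$, let $h'$ be the first zone node with $\lambda b(a_{h'})\in I$, if there is one. Every move $a$ with $\lambda b(a)\in I$ satisfies $\lambda b(a)\le\lambda U_{h'}+\eps$. So from $h'$ onward, the expected sum of $\min\{1,\lambda u^-\}$ over such moves is at most $F_{h'}<K$. Sum over the intervals and use $\lambda u^-\le\min\{1,\lambda u^-\}+c$. This gives $\lambda N^Z_h\le\eps^{-4}+C_h$. Hence
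\[
\lambda(U_h+N^Z_h)\le\eps^{-4}+\Lambda_h\le\eps D,
\]
which is (c).

At the root, the same bound and~\eqref{eq:opt} give $\lambda\E[U_{\rm exit}]\le\lambda(U+N^Z)\le\eps^{-4}+2$. Also $\E[C_{\rm exit}]\le2$. By Markov's inequality, $\Lambda_{\rm exit}>\eps^{-5}$ with probability at most $2\eps$. These exits have deficit at most $2$, and all other exits satisfy Lemma~\ref{lem:rearr}. Therefore $\df(\pi)\le19/D+4\eps+24\eps\le29\eps$.
\end{proof}

\subsection{Dynamic Programming over Simple Plans}\label{sec:dp}

For each $t\le T$ and each multiple $w$ of $\eps/T$ in $[0,t]$, we compute a number $R_t(w)$. It is a Follower payoff that can be delivered in $t$ rounds while the Leader earns at least $w$.

Set $R_0(0)=0$. For $t\ge1$, enumerate the columns $j$ and the maps $i\mapsto w_i$ that are constant on each of at most $\min\{k,n\}$ intervals and have every $R_{t-1}(w_i)$ finite. For each choice, solve the following LP in a row distribution $x$ and a number $y$:
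\begin{equation}\label{eq:dp}
\begin{aligned}
\max\ y\quad\text{subject to}\quad
& y=u(x,j)+\textstyle\sum_i x_iR_{t-1}(w_i),\\
& y\ge u(x,j')\quad\text{for all } j',\\
& \ell(x,j)+\textstyle\sum_i x_iw_i\ge w .
\end{aligned}
\end{equation}
If all these LPs are infeasible, set $R_t(w)=-\infty$. Otherwise let $R_t(w)$ be the largest fraction with denominator at most $H$ that does not exceed the best value. Continued fractions find it in polynomial time~\cite{GLS}. The bound $H$ is supplied by Lemma~\ref{lem:dp} below.

Store the best solution at each state $(t,w)$. By induction, these solutions define a plan from $(t,w)$ with $U\ge R_t(w)$ and $W\ge w$. We output the plan for the largest $w$ with $R_T(w)$ finite. Its GPA is an automaton with $O(T^3/\eps)$ states.

The rounding step needs care. Exact LP values might have exponentially many bits, while rounding them down can make a later LP infeasible. Appendix~\ref{app:dp} proves the following.

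\begin{lemma}\label{lem:dp}
There is an efficiently computable $H$ with $\log H=\poly(n,\log A,T,1/\eps)$ for which the output has $w\ge W(\pi)-8\eps$ for every $k$-simple plan $\pi$ of length $T$.
\end{lemma}

The algorithm thus solves $(nT/\eps)^{O(\min\{k,n\})}$ LPs of polynomial size. By Theorem~\ref{thm:structure} and Lemma~\ref{lem:dp}, it loses at most $37\eps$ in total, so it is $74\eps/T$-approximate. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:main}.

\section{Hardness of Faster Rates in 2-Player Games}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every fixed $\delta>0$, it is NP-hard to approximate the Stackelberg value within $1/T^{1+\delta}$, even when $A$ and $T$ are given in unary. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates it within $\eps/T$ in time $\poly(n,A,T,1/\eps)$.
\end{theorem}

We reduce from 3-SAT with $s\ge3$ variables and three distinct variables in each clause. Put
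\[
\gamma=\frac1{4s^2},\qquad \theta=\frac12+s\gamma<\frac23,\qquad \zeta=\frac{\gamma}{10s}.
\]
A \emph{test} is a set $R$ of literals with a threshold $r$. We use the following tests, all of which have $r\le\theta$:
\begin{itemize}
\item $R=\{i\}$ and $r=\frac1{2s}+\gamma$, for each literal $i$;
\item $R=\{i,\bar i\}$ and $r=\frac1s$, for each variable;
\item the negations of the three literals of a clause, with $r=\frac3{2s}+\gamma$, for each clause.
\end{itemize}

The game has a column $0$ and one column for each test. It has one row for each literal, and enough identical \emph{null} rows to make it square. There is at least one null row. The payoffs $(\ell,u)$ are as follows.
\[
\begin{array}{l|cc}
 & \text{column }0 & \text{test }(R,r)\\\hline
\text{literal in }R & (1,0) & (0,1)\\
\text{literal not in }R & (1,0) & \bigl(0,\frac{\theta-r}{1-r}\bigr)\\
\text{null row} & (\frac12,0) & (0,0)
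\end{array}
\]
Set $M_1=2\ell-1$ and $M_2=u$. Then $V=0$ and $m=1$, so this agrees with our normalization. There are only three thresholds, so $A=\poly(s)$. Appendix~\ref{app:hard} proves the next lemma.

\begin{lemma}\label{lem:hard}
Let $T\ge2$. If the formula is satisfiable, some plan has $W=T-(1+\theta)/2$. Otherwise every plan has $W<T-(1+\theta+\zeta)/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The Stackelberg values in the two cases are separated by $\zeta/T=1/(40s^3T)$. For the first statement, take a polynomially large $T$ with $T^{\delta}\ge3/\zeta$. For the second, take $T=2$ and $\eps=\zeta/3$.
\end{proof}

The same hardness holds for finding an approximate GPA in the form of an explicit automaton whose state is determined by past play. Backward induction evaluates such an automaton in polynomial time.

\begin{thebibliography}{BBH+17}
\bibitem[ABH21]{ABH} A.~Aradhye, B.~Bo\v{s}ansk\'y and M.~Hlav\'a\v{c}ek. Computing Stackelberg equilibrium with memory in sequential games. arXiv:2111.02111, 2021.
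\bibitem[APS90]{APS} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
\bibitem[BBH+17]{BBH} B.~Bo\v{s}ansk\'y, S.~Br\^anzei, K.~A. Hansen, T.~B. Lund and P.~B. Miltersen. Computation of Stackelberg equilibria of finite sequential games. \emph{ACM Trans. Econ. Comput.} 5(4), 2017.
\bibitem[CAK23]{CAK} N.~Collina, E.~R. Arunachaleswaran and M.~Kearns. Efficient Stackelberg strategies for finitely repeated games. \emph{AAMAS}, 2023. arXiv:2207.04192, version of February 2024.
\bibitem[CS06]{CS} V.~Conitzer and T.~Sandholm. Computing the optimal strategy to commit to. \emph{EC}, 2006.
\bibitem[DLSS25]{DLSS} J.~S. Dibangoye, T.~Le Marre, O.~Sankur and F.~Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.
\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
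\bibitem[LC10]{LC} J.~Letchford and V.~Conitzer. Computing optimal strategies to commit to in extensive-form games. \emph{EC}, 2010.
\bibitem[LS05]{LS} M.~L. Littman and P.~Stone. A polynomial-time Nash equilibrium algorithm for repeated games. \emph{Decision Support Systems} 39(1), 2005.
\bibitem[MS86]{MS} O.~L. Mangasarian and T.-H. Shiau. A variable-complexity norm maximization problem. \emph{SIAM J. Algebraic Discrete Methods} 7(3), 1986.
\bibitem[Sta69]{Starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.
\bibitem[ZCC22]{ZCCa} H.~Zhang, Y.~Cheng and V.~Conitzer. Efficient algorithms for planning with participation constraints. arXiv:2205.07767, 2022.
\bibitem[ZCC24]{ZCCb} H.~Zhang, Y.~Cheng and V.~Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. arXiv:2412.16934, 2024.
\bibitem[ZT15]{ZT} S.~Zuo and P.~Tang. Optimal machine strategies to commit to in two-person repeated games. \emph{AAAI}, 2015.
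\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:plans}

\begin{proof}[Proof of Lemma~\ref{lem:plans}]
A Follower who first disobeys at $h$ earns at most $b(a_h)$ in that round and at most $0$ in each later round. Obeying from $h$ onward earns $U_h\ge b(a_h)$. So obeying is a best response, and the tie-breaking rule gives the Leader at least $W(\pi)$.

Conversely, fix a Leader GPA. Payoffs are linear in the Follower's mixture over pure strategies, so some best response that is best for the Leader is pure. At each history of positive probability, let $x$ be the conditional distribution of the Leader's next row, and let $j$ be the Follower's column. From this history on, the Follower could instead best respond in each round to the conditional distribution of the next row. That earns $b(x)$ now and at least $0$ in each later round. The actual continuation payoff is therefore at least $b(x)$. So these moves form a plan with the same payoffs. Rows of probability zero can copy another row's continuation.
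\end{proof}

\section{Proofs from Section~\ref{sec:alg}}

\subsection{A Marking Lemma}

The following lemma selects the rare branches on which the Follower is paid extra.

\begin{lemma}\label{lem:mark}
Let $Z$ be a zone of a finite probability tree, and let $0<\delta<1/2$. One can mark nodes of $Z$ so that the following holds, where $B_h$ is the probability that a path from $h$ meets a mark, counting $h$ itself.
\begin{enumerate}
\item $B_{\rm root}\le2\delta$.
\item If $h\in Z$ and $B_h<\delta$, then every node of $Z$ that is reached from $h$ without meeting a mark has probability greater than $\delta$, conditional on $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Process $Z$ from the leaves upward. At $h$, while $B_h<\delta$ and some node violates the second condition for $h$, mark that node. Each mark raises $B_h$ by at most $\delta$. Before $h$ is processed, $B_h$ is an average of values that are at most $2\delta$. So $B_h\le2\delta$ just after $h$ is processed. Later marks only raise $B_h$ and remove violating nodes.
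\end{proof}

We call a zone node with $B_h<\delta$ \emph{thin}.

\subsection{Proof of Lemma~\ref{lem:zone}}\label{app:zone}

Measure Follower payoffs and temptations in units of $\beta$.

\paragraph{Step 1: creating slack.}
Apply Lemma~\ref{lem:mark} with $\delta=1/D$. Cut each path at its first marked node or at its exit, whichever comes first. Let $d_h$ be the expected deficit of the leaf reached from $h$, counting marked leaves as $0$. Put
\[
U'_h=U_h+B_h,\qquad W'_h=W_h-4B_h-d_h-1/D .
\]
These numbers satisfy the same recursions as $U_h$ and $W_h$. By (a) and the definition of deficit, $(U'_h,W'_h+1/D)$ is attainable at every leaf.

Consider a thin internal node $h$. Every internal node below it has conditional probability greater than $1/D$. Since $x_i\le1-q\le e^{-q}$ at each node, the spreads along any path from $h$ to a leaf sum to at most $\ln D+1/2$. Repeated use of Lemma~\ref{lem:crude} loses at most $2\eta(\ln D+1/2)\le1/D$. So $(U'_h,W'_h)$ is attainable.

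Now cut each path at its first thin node as well. In the resulting tree, $(U'_h,W'_h)$ is attainable at all leaves, and all internal nodes satisfy
\begin{equation}\label{eq:slack}
U'_h\ge U_h+1/D,\qquad U'_h+N^Z_h\le D+1,\qquad W'_h\ge t_hL-D-7 .
\end{equation}

\paragraph{Step 2: bounding the variance.}
Put $M=D^2$. At an internal node $h$, let $i$ denote a random child, and set
\[
v_h=\Var\bigl(\min\{U'_i,M\}\bigr),\qquad r_h=\E\bigl[U'_i\,\mathbf 1[U'_i>M]\bigr].
\]
Write $\E_h\sum$ for the expected sum over the internal nodes of a path from $h$. A child with $U'_i>M$ is a leaf. Hence $\E_h\sum r\le\E_h[U'_{\rm leaf}]\le D+1$.

The function $\psi(y)=((M-y)^+)^2$ is nonincreasing and $2M$-Lipschitz on $[0,\infty)$. Since $\E U'_i=U'_h-u(a_h)$,
\[
\E\psi(U'_i)\ge v_h+\psi(\E U'_i)\ge v_h+\psi(U'_h)-2Mu^-(a_h).
\]
Summing along paths gives $\E_h\sum v\le M^2+2MD\le2D^4$. Therefore
\[
\mathcal E_h:=\E_h\sum\bigl(2D^{-5}v+5D^{-2}r\bigr)\le10/D .
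\]

\paragraph{Step 3: rounding.}
We show by induction that each node has a number $e_h$ with $|e_h|\le1/D$ such that
\[
(Y_h,X_h):=\bigl(U'_h+e_h,\ W'_h+D^4e_h^2-\mathcal E_h\bigr)
\]
is attainable. At leaves take $e_h=0$. At an internal node $h$, we give each group $g$ of mass $x(g)>0$ a random attainable pair $(Y^g,X^g)$, independently across groups. A group with one row keeps that row's pair.

For any other group, put $r^g=\E[U'_i\mathbf 1[U'_i>M]\mid i\in g]$ and $\sigma=\min\{1,r^g/M\}$. Draw a row $i$ from $x$ conditioned on $g$. Declare the draw \emph{pooled} with probability $1$ if $U'_i>M$, and with probability $\sigma$ otherwise. If it is not pooled, use $(Y_i,X_i)$. If it is pooled, use the mean of $(Y_i,X_i)$ conditional on pooling, with $2$ subtracted from the second coordinate. This pair is attainable by (R2).

The probability of pooling lies in $[\sigma,2r^g/M]$. Hence
\[
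\E Y^g=\E[Y_i\mid g],\qquad \E X^g\ge\E[X_i\mid g]-4r^g/M .
\]
If $\sigma=1$, then $Y^g$ is constant. If $0<\sigma<1$, its pooled value is at least $-1$ and at most $r^g/\sigma+M+1=2M+1$. Let $\tilde Y_i=\min\{U'_i,M\}+e_i$, and let $y_0\in[-1,M+1]$ be its mean over all rows. Unpooled draws have $Y_i=\tilde Y_i$. So in every case
\[
\Var Y^g\le\E[(\tilde Y_i-y_0)^2\mid g]+(2r^g/M)(3M)^2 .
\]

Put $e=\sum_gx(g)Y^g-\E U'_i$ and $X=\ell(a_h)+\sum_gx(g)X^g$. Then $\E e=\E e_i$. Only groups of mass at most $\eta$ are random, so
\[
\Var e\le\eta\bigl(\Var\tilde Y_i+18Mr_h\bigr)\le\eta\bigl(2v_h+2\Var e_i+18Mr_h\bigr).
\]
Since $2\eta\le1$, this gives $\E e^2\le\E e_i^2+2\eta v_h+18\eta Mr_h$. We also have
\[
\E X\ge W'_h+D^4\E e_i^2-\E\mathcal E_i-4r_h/M .
\]
Now $D^4\eta=D^{-5}$ and $4/M+18D^{-5}M\le5D^{-2}$. Thus $\E[X-D^4e^2]\ge W'_h-\mathcal E_h$. Fix an outcome with $X-D^4e^2\ge W'_h-\mathcal E_h$, and set $e_h=e$.

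Each $(Y^g,X^g)$ is attainable, so~\eqref{eq:short} gives $X\le1+t_hL$. By~\eqref{eq:slack}, $D^4e_h^2\le D+9$, and so $|e_h|\le1/D$. It follows that $U'_h+e_h\ge U_h\ge b(a_h)$. Rule (R1) now completes the induction.

At the root, $Y_h\ge U(\pi)$ and $X_h\ge W(\pi)-8/D-d_h-1/D-10/D$. Since $d_h\le\E[\df(\pi_{\rm exit})]$ there, the lemma follows. \qed

\begin{corollary}\label{cor:small}
Every plan satisfies $\df(\pi)\le(20+2P+2C)/D$.
\end{corollary}

\begin{proof}
Let $Z$ consist of the nodes that, with all their ancestors, satisfy $P_h+C_h\le D$ and $t_h>2D$. Take $\beta=1$. Conditions (b) and (c) follow from~\eqref{eq:short} and $U_h+N_h=P_h$. For (a), let $\nu$ be the bag of $\pi_h$. The bag $(1-2/t_h)\nu+2a^*$ has $u\ge U_h+1$ and $\ell\ge W_h-2$. Apply Lemma~\ref{lem:two} to it.

An exit with $t_h\le2D$ has deficit at most $2\eta D\le1/D$, by Lemma~\ref{lem:crude}. The other exits have deficit at most $2$, and total probability at most $(P+C)/D$ by Markov's inequality.
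\end{proof}

\subsection{Proof of Lemma~\ref{lem:rearr}}\label{app:rearr}

Let $\nu$ be the bag of $\pi$. If $Q<K$ or $P<K$, then Lemma~\ref{lem:crude} or Corollary~\ref{cor:small} gives $\df(\pi)\le\eps(1+C)$. So assume $P,Q\ge K$.

Call two bags \emph{equivalent} if they agree in mass, $u^+$, $u^-$, $\ell$, $q$ and $f$. They then agree in $u$ and $c$. By Carath\'eodory's theorem, every bag is equivalent to one on at most six moves. Rounding the weights of the latter down to integers gives a multiset of moves, which we call the \emph{script} of the bag. What is left is a \emph{remainder} of mass less than $6$. Passing to the script does not raise $u^-$, and it lowers each of $u^+$, $q$ and $f$ by less than $6$.

We build a new plan from the end backward by (R1), using at most two intervals at each new node. The \emph{value} of a new node is the Follower coordinate that (R1) computes there. We must check that it is at least the temptation. A value of at least $1$ always suffices.

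\paragraph{Step 1: the ending.}
Let $\nu_s$ be the bag of the last $s$ rounds of $\pi$. Then $u(\nu_s)\ge0$, since it is an average of payoffs $U_h$. Let $\tau$ be least such that $q(\nu_\tau)\ge K$ and $P':=u^+(\nu_\tau)\ge K$. Then $\tau\ge K$, and one of $q(\nu_\tau)$ and $P'$ is at most $K+1$. Consider the random node of $\pi$ with $s\le\tau$ rounds left. By Lemma~\ref{lem:crude} or Corollary~\ref{cor:small}, its subplan has expected deficit at most $\eps(1+C)$.

The script of $\eps^2\nu_\tau$ has length at most $\eps^2\tau$. It has $u^-\le\eps^2P'$ and $q\ge1/\eps-6\ge\ln(1/\eps)$. Order it arbitrarily. Let the \emph{waiting sequence} be its shortest prefix for which $\rho:=\prod(1-q(a))\le\eps$. Spreads are at most $1/2$, so $\rho>\eps/2$.

Next, double the weights in $\nu_\tau$ of the moves with $u>0$. The resulting bag has mass in $[\tau,2\tau]$ and $u\ge P'$. Scale it to a bag $\omega$ of mass $\lfloor\tau/4\rfloor$. Then $\omega\le\nu_\tau/2$, weight by weight, and $u(\omega)\ge P'/10$.

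The ending is $|\omega|$ rounds longer than the waiting sequence, so its length is at most $\tau$. Given a path of $\pi$, it is defined as follows.
\begin{itemize}
\item Play the waiting sequence until the Leader's row first lies in the hit set.
\item If $s$ rounds then remain, continue with the attainable pair $(U_h,W_h-\df(\pi_h))$, where $h$ is the node of the given path with $t_h=s$.
\item If there is no hit, continue with $(u(\omega),\ell(\omega)-2)$, which is attainable by Lemma~\ref{lem:two}.
\end{itemize}
Every waiting node has value at least $\rho P'/10-\eps^2P'\ge(\eps/20-\eps^2)K\ge1$. So each path gives an attainable pair $(U_E,W_E)$ with $U_E\ge1$.

Draw the path at random from $\pi$, independently of the hits. Let $p_s$ be the probability that the first hit leaves $s$ rounds, so that $\sum_sp_s=1-\rho$. Let $\mu_0$ be the expected bag of the waiting moves that are played. Put $\mu=\mu_0+\sum_sp_s\nu_s+\rho\omega$. The mass of $\mu$ is the length of the ending, and
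\begin{equation}\label{eq:ending}
\E U_E=u(\mu),\qquad \E W_E\ge\ell(\mu)-\eps(1+C)-2\eps .
\end{equation}

\paragraph{Step 2: the unused moves.}
The bag $\eps^2\nu_\tau$ is equivalent to $\mu_0$ plus another bag. Also $\sum_sp_s\nu_s+\rho\omega\le(1-\rho/2)\nu$. Therefore $\nu$ is equivalent to $\mu+\eps^2\nu+\nu^*$ for a bag
\[
\nu^*\ge(\rho/2-2\eps^2)\nu\ge(\eps/5)\nu .
\]

If $U\ge1$, put $\xi=0$. Otherwise put $\xi=\min\{1,\eps/\lambda\}$, read as $1$ when $\lambda=0$. When $U<1$ we have $N>K-1$, and so $u^-(\nu^*)\ge1$. Use~\eqref{eq:price} to raise $u(\nu^*)$ by $\xi$. This lowers $\ell(\nu^*)$ by at most $\eps$. It lowers $f(\nu^*)$ by at most $1$, because $f\le u^-$. It does not lower $u^+$ or raise $u^-$ or $c$.

Let $\Gamma$ be the script of $\eps^2\nu$, and let $\Sigma$ be the script of the modified $\nu^*$. Let $\Sigma^-$ consist of the moves of $\Sigma$ with $u<0$, and $\Sigma^+$ of the others. Then
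\[
q(\Gamma)\ge\ln(1/\eps),\qquad u^-(\Gamma)\le\eps^2P,\qquad u(\Sigma^+)\ge\eps P/5-6\ge12\eps^2P .
\]
Let $\phi$ be the sum of the two remainders. Since $|\nu|$ and $|\mu|$ are integers, $|\phi|$ is an integer, and it is at most $11$. Moreover $c(\phi)\le C$ and $u^-(\phi)\le N$.

\paragraph{Step 3: the middle.}
Draw $|\phi|$ moves from the distribution $\phi/|\phi|$, or none if $|\phi|=0$. Replace by $a^0$ each drawn move with $u^->\eps^2P$. This helps the Follower. We claim that it costs the Leader at most $2\eps(1+C)$ in expectation.
\begin{itemize}
\item Suppose $\lambda N\le\eps$. A replaced move has $u^-\ge1$, so by~\eqref{eq:price} the loss is at most $2\lambda u^-$. The expected total is at most $2\lambda N\le2\eps$.
\item Suppose $F\ge K$. Then $\lambda P\ge\lambda N\ge K$, so a replaced move has $c\ge1/\eps-1$. The loss is at most $1\le2\eps c$. The expected total is at most $2\eps C$.
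\end{itemize}
Play the resulting moves, then $\Sigma^+$, and then the ending. These new nodes do not branch, and all have value at least $1$. We obtain a random attainable pair with finitely many outcomes. Its Follower coordinate is always at least $1+12\eps^2P-11\eps^2P=1+\eps^2P$.

\paragraph{Step 4: the lottery.}
The random choices in Steps 1 and 3 must now be realized through play. As in Lemma~\ref{lem:two}, some mixture of two outcomes is at least the mean of the random pair in both coordinates. Let $p$ be the weight of the first outcome. Play the moves of $\Gamma$, and update $p$ after each move of spread $q$ as follows.
\begin{itemize}
\item If $p\ge1/2$, a hit sets $p$ to $1$ and a miss sets it to $(p-q)/(1-q)$.
\item If $p<1/2$, a hit sets $p$ to $0$ and a miss sets it to $p/(1-q)$.
\end{itemize}
Then $p$ is a martingale in $[0,1]$ for which $0$ and $1$ are absorbing. After $\Gamma$, continue with the mixture given by the final $p$, using (R2) if $0<p<1$. That happens with probability at most $e^{-q(\Gamma)}\le\eps$, so it costs at most $2\eps$. Since $u^-(\Gamma)\le\eps^2P$, all these nodes have value at least $1$.

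\paragraph{Step 5: the opening.}
Begin the plan with $\Sigma^-$, without branching, and put the moves with $f>0$ first. The total length is now $|\nu|$. The value at the root is at least $U+\xi$, and the value increases along $\Sigma^-$. So all constraints hold if $U+\xi\ge1$.

Otherwise $\xi=\eps/\lambda<1$ and $N>K-1$. Then $\lambda N>\eps$, so the hypothesis gives $F\ge K$. The moves with $f>0$ have temptation at most $U+\xi$, so their constraints hold. After these moves, the value has risen by at least $f(\Sigma)\ge\eps K/5-7\ge1$. The remaining constraints therefore hold too.

The Leader's losses are those of~\eqref{eq:ending} and of Steps 2, 3 and 4. They sum to at most $3\eps(1+C)+5\eps\le8\eps(1+C)$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

View $\pi$ as a tree whose children are its intervals, after merging intervals of probability zero into neighbors. Put $\beta=\eps/(2A)$. Let $Z$ consist of the nodes that, with all their ancestors, satisfy $U_h\le t_h-\beta$. Apply Lemma~\ref{lem:mark} with $\delta=\eps$. Cut each path at its first marked node or exit, and call the nodes above the cut \emph{inner}. Throughout, $U_h$ and $W_h$ refer to the original plan.

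The difference $t_h-U_h$ is the expected sum of $1-u$ over the pairs played from $h$. Each pair with $u<1$ contributes at least $1/(2A)$. We replace the subplans at the cut by fixed sequences of pairs.
\begin{itemize}
\item At an exit, the expected number of pairs with $u<1$ is below $\eps$. Repeat $a^*$ instead. The Follower does not lose, and the Leader loses at most $\eps$.
\item At a marked node, write the bag as a combination of pairs. Transferring weight at most $\eps$ to $a^*$ raises its $u$-value by $\beta$. Lemma~\ref{lem:two} then gives a sequence with payoffs at least $U_h+\beta$ and $W_h-3$.
\end{itemize}
Together these changes cost the Leader at most $\eps+3\cdot2\eps=7\eps$.

We now label the new tree from the bottom up. Terminal nodes get $w_h=\hat U_h=0$. Elsewhere, let $w_h$ be $\ell(a_h)+\sum_ix_iw_i$ rounded down to a multiple of $\eps/T$. Then $w_{\rm root}\ge W(\pi)-8\eps$. Let $y_h$ be the value of~\eqref{eq:dp} for the column and labels of $h$, with the children's numbers $\hat U_i$ in place of $R_{t-1}(w_i)$.

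It suffices to choose numbers $\hat U_h\le y_h$ with denominators at most $H$. Indeed, raising the continuation values in~\eqref{eq:dp} preserves feasibility and does not lower its value. Induction then gives $R_{t_h}(w_h)\ge\hat U_h$, so $R_T(w_{\rm root})$ is finite.

Let $J\ge T/(\eps\beta)$ be a common denominator of the entries of $u$, of polynomial bit length. Choose $\hat U_h$ as follows.
\begin{itemize}
\item On the fixed sequences, $\hat U_h$ is the exact Follower payoff. This is a multiple of $1/J$.
\item At an inner node with $B_h\ge\eps$, it is $y_h$ rounded down to a multiple of $1/J$.
\item At a thin inner node, it is $y_h$.
\end{itemize}
We claim that on and above the cut,
\[
\hat U_h\ge U_h+(\beta B_h-t_h/J)^+ .
\]
This holds on the cut. Suppose it holds at the children of an inner node $h$. Then the original distribution $x$ is feasible in the LP, and by convexity $y_h\ge U_h+(\beta B_h-(t_h-1)/J)^+$. This settles the thin case. In the other case $\beta B_h\ge T/J$, so rounding down preserves the claim.

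It remains to bound the denominator at a thin node. Let $\Pi$ be the product of the denominators of its children's numbers $\hat U_i$, all of which lie in $[0,T]$. These numbers occur in only one constraint of~\eqref{eq:dp}. After clearing denominators, that constraint has coefficients of size at most $2^{\poly}\Pi$, and the others have coefficients of size at most $2^{\poly}$. Here $\poly$ is a fixed polynomial in $n$, $\log A$, $\log T$ and $\log(1/\eps)$. By Cramer's rule and Hadamard's inequality, $y_h$ has denominator at most $G\Pi$, for a computable $G=2^{\poly}$ that does not depend on $h$.

By Lemma~\ref{lem:mark}, the subtree of a thin node has at most $1/\eps$ inner nodes on each level, and so at most $T/\eps$ in all. Each has at most $n$ children. A child that is not a thin inner node has denominator at most $J$. Unrolling the bound shows that $H=(GJ^n)^{T/\eps}$ suffices. \qed

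\subsection{Tightness of the Constant 4 against the LP}\label{app:gap}

Let $A$ be even and $T\ge2$. Consider the game with payoffs $(M_1,M_2)$ given by
\[
\begin{bmatrix}(1,-\frac1A)&(-1,\frac12)\\[2pt](-1,-1)&(-1,0)\end{bmatrix}.
\]
Here $V=0$. Weight $1-2/A$ on the pair $(1,1)$ and weight $2/A$ on the pair $(1,2)$ is feasible. So the LP value, in units of $M_1$, is at least $1-4/A$.

In each row, column 2 pays the Follower over $1/2$ more than column 1. In the last round the Follower can secure $0$ and cannot earn more than $1/2$. A best response therefore plays column 2 in both of the last two rounds. The Stackelberg value is at most $1-4/T$, which is at least $4/T-4/A$ below the LP value.

\section{Proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Against a distribution $x$ on literals, the test $(R,r)$ pays the Follower
\begin{equation}\label{eq:test}
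\theta+\frac{1-\theta}{1-r}\,\bigl(x(R)-r\bigr),\qquad\text{where }\frac{1-\theta}{1-r}\ge\frac13 .
\end{equation}
Some variable has mass at least $1/s$, so $b(x)\ge\theta$.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Let $x$ put mass $\frac1{2s}+\gamma$ on each true literal and $\frac1{2s}-\gamma$ on each false one. Then $x(R)\le r$ for every test, so $b(x)=\theta$. The true literals have total mass $\theta$.

Play $(x,0)$ for $T-1$ rounds. If the row in round $T-1$ is a true literal, finish with a pair whose payoffs $(\ell,u)$ are $(0,1)$. Otherwise finish with a null row and column $0$, which has temptation $0$. Every earlier node has $U_h=\theta$. So this is a plan, and $W=T-1+(1-\theta)/2$.

\emph{Unsatisfiable formulas.} Suppose some plan has $W\ge T-(1+\theta+\zeta)/2$. Since $\ell\le1$, some node $h$ with two rounds left has $W_h\ge2-(1+\theta+\zeta)/2>1$. This node must prescribe column $0$.

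A distribution with positive mass on literals has positive temptation. So a one-round plan either plays only null rows against column $0$, with $(U,W)=(0,\frac12)$, or prescribes a test, with $W=0$ and $U\le1$. Let $p$ be the probability that $h$ is followed by a test, and let $y$ be the mass of the null rows at $h$. Then $W_h=2-(1+y+p)/2$, so $y+p\le\theta+\zeta<1$. Let $x$ be the row distribution at $h$ conditioned on literals. The constraint at $h$ gives $p\ge(1-y)b(x)$. Hence
\[
\theta+\zeta\ \ge\ y+p\ \ge\ y+(1-y)b(x)\ \ge\ \max\{b(x),\ \theta+y/3\}.
\]
Thus $y\le3\zeta$ and $|p-\theta|\le3\zeta$. By~\eqref{eq:test}, every test satisfies $x(R)\le r+3\zeta$.

Let $S$ be the set of literals that are followed by a test. Then $|x(S)-p|\le y$, so $|x(S)-\theta|\le6\zeta$. Put $d_i=x_i-\frac1{2s}$. These numbers sum to zero, so $\bigl|x(S)-\frac{|S|}{2s}\bigr|\le\sum_id_i^+$. The distance from $\theta$ to the nearest multiple of $\frac1{2s}$ is $s\gamma$. Therefore
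\[
\sum_id_i^+\ge s\gamma-6\zeta .
\]

For each variable, make a literal with the larger $d_i$ true. The first two kinds of tests give $d_i\le\gamma+3\zeta$ for true literals and $d_i\le3\zeta/2$ for false ones. Some clause is violated, and the negations of its three literals are true. By its test, one of them has $d_i\le\gamma/3+\zeta$. So
\[
\sum_id_i^+\le s\bigl(\gamma+\tfrac92\zeta\bigr)-\tfrac23\gamma .
\]
The two bounds give $\frac23\gamma\le(\frac92s+6)\zeta\le\frac{13}2s\zeta=\frac{13}{20}\gamma$, a contradiction.
\end{proof}

\end{document}
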